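\documentclass[aps,pre]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\noindent\textit{Proof.}}{\hfill$\square$\medskip}

\begin{document}

\title{The source location problem with surplus nodes: a transition at every rational cost beyond the singlet regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the network source location problem, the optimal fraction of sources falls in steps as the installation cost $u^2/2$ grows. We determine all the steps that finite networks of degree $C\ge3$ with quenched surplus nodes can have. They lie at $u^2=1/C$ and at every rational $u^2\ge(C+1)/[C(C-1)]$, and each is realized by a finite tree of deficient nodes. On random regular networks with any surplus fraction $0<\phi_s<1$, each of these points gives a jump that survives in the thermodynamic limit. The singlet regime is therefore the last plateau. When the deficient nodes do not percolate, the fraction of sources is a pure jump function with no other discontinuities, and the ground state entropy has an upward spike at every step.
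\end{abstract}

\maketitle

\section{Introduction}

Optimization problems on sparse networks often pass through a sequence of ground state structures as a cost parameter is varied. The source location problem is an example with both continuous and discrete variables~\cite{YW09,YW10,HRW}. A node short of resources either draws them through the network at a quadratic cost, or is turned into a source at a fixed cost $u^2/2$. As $u$ increases, consumers appear first as singlets, then as doublets, and then in larger clusters.

Huang, Raymond and Wong~\cite{HRW} studied the entropy and the frozen nodes of this model on random regular networks with quenched surplus nodes. They worked in the singlet regime, where the ground states do not depend on $u$, so that one computation describes a whole interval of costs. We ask which other intervals have this property. More precisely, which values of $u$ can be made a transition point by some arrangement of the surplus nodes?

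A transition is a tie between two configurations, so $u^2$ must be rational. We prove that beyond the singlet regime this is the only restriction, for every degree $C\ge3$. Hence, for a surplus fraction $0<\phi_s<1$, neither the doublet regime nor any later regime contains a plateau. The main difficulty is at large $u$, where consumer clusters have unbounded size and the flow couples all their nodes. We handle it by building trees in which most nodes are provably frozen, and in which the remaining freedom reduces exactly to a lattice gas with pair interactions.

Section~\ref{sec:model} defines the problem, reviews earlier work and states the results. Section~\ref{sec:cav} gives the cavity tools. The trees are constructed in Sec.~\ref{sec:con}, random networks are treated in Sec.~\ref{sec:rand}, and open questions are listed in Sec.~\ref{sec:end}. Two lemmas are proved in the Appendices.

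\section{The source location problem}\label{sec:model}

Consider a finite connected network in which every node has degree $C\ge3$. At least one node is a surplus node, with unlimited capacity. The other nodes form the set $\mathcal D$ of deficient nodes. A configuration is a set $S\subseteq\mathcal D$ of consumers, each requiring a net inflow of at least one unit. All nodes outside $S$ are sources. With $\lambda=u^2$, the energy is
\[
E=\frac12\sum_{(ij)}x_{ij}^2+\frac{\lambda}{2}\,|\mathcal D\setminus S|,
\]
where $x_{ij}$ is the flow from $j$ to $i$.

Let $L_S$ be $C$ times the identity minus the adjacency matrix of $S$. The optimal flow is $x_{ij}=v_i-v_j$, where $v=L_S^{-1}\mathbf 1\ge0$ on $S$ and $v=0$ on the sources. Minimizing $E$ is thus the same as maximizing the \emph{gain}
\begin{equation}\label{W}
W(S)=\lambda|S|-T(S),\qquad T(S)=\mathbf 1^{\top}L_S^{-1}\mathbf 1=\sum_{\gamma}C^{-|\gamma|}.
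\end{equation}
The sum runs over all walks $\gamma$ in $S$, and $|\gamma|$ is the number of nodes visited, with multiplicity. The quantity $T$ is a discrete torsional rigidity~\cite{BM}.

We call the connected components of $\mathcal D$ \emph{islands}, and those of $S$ \emph{clusters}. Different islands are optimized independently. Any finite tree with degrees at most $C$ can be an island, with its missing links leading to surplus nodes. A value of $\lambda$ is a \emph{transition point} of an island if the island has two ground states with different numbers of consumers. These are exactly the kinks of the convex function $\max_S W(S)$.

\subsection{Known results and related models}

Yeung and Wong~\cite{YW09,YW10} observed a cascade of jumps in simulations and compared it to a devil's staircase. They located the onsets of singlets, doublets and triplets, which for $C=3$ are $\lambda=1/3$, $2/3$ and $25/21$. Inside the doublet regime they found a five-node rearrangement at $\lambda=1$, and predicted thresholds at $\lambda=(2n-1)/(3n-3)$ for $n\ge2$~\cite{YW09}. Strong entropic effects at such commensurate points were anticipated in Ref.~\cite{HRW}. We know of no earlier description of the full set of thresholds, and of no proof that it is dense in any interval.

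The idea that finite clusters produce jumps and entropy spikes is familiar from random field models~\cite{DVP,Bru}. Jumps at rational fields have also been observed in diluted antiferromagnets~\cite{Hart,PS}. In quantum percolation, finite clusters give a dense set of spectral atoms~\cite{CCFST}. Salez~\cite{Salez} proved the corresponding realization theorem, namely that every totally real algebraic integer is an eigenvalue of a finite tree. Theorem~\ref{th1} is a statement of the same kind, at a fixed maximum degree.

Our constructions use rotation sequences, as in the classical one-dimensional staircases~\cite{Hub,BB}. Complete trees ending in long paths, which we use in Sec.~\ref{sec:wire}, also appear in a recent study of thresholds for discounted domination~\cite{DD}.

\subsection{Main results}

Define
\[
\mathcal U_C=\Big\{\frac1C\Big\}\cup\Big\{\lambda\in\mathbb Q:\ \lambda\ge\frac{C+1}{C(C-1)}\Big\}.
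\]

\begin{theorem}\label{th1}
Let $C\ge3$. Every transition point of an island belongs to $\mathcal U_C$. Conversely, every element of $\mathcal U_C$ is a transition point of an island that is a finite tree.
\end{theorem}

For the second result, take a uniformly random $C$-regular network on $N$ nodes, and make each node a surplus node independently with probability $\phi_s$.

\begin{theorem}\label{th2}
Let $C\ge3$ and $0<\phi_s<1$.

(a) For each $\lambda\in\mathcal U_C$ there is $\eta>0$ such that the following holds with probability tending to one. For all $\lambda'<\lambda<\lambda''$, every ground state at $\lambda'$ has at least $\eta N$ more sources than every ground state at $\lambda''$.

(b) Suppose $\phi_s\ge(C-2)/(C-1)$. The fraction of sources, averaged over ground states, and the ground state entropy per node converge in probability to functions $f_s(\lambda)$ and $s(\lambda)$. Both are discontinuous exactly on $\mathcal U_C$. The function $f_s$ varies only through its jumps, and $s(\lambda)>\max\{s(\lambda-0),s(\lambda+0)\}$ for every $\lambda\in\mathcal U_C$.

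(c) Suppose $\phi_s>(C-2)/(C-1)$. Let $\lambda=1/C+2\rho/[C(C-1)]$, where $\rho\in[1,2)$ is rational with denominator $K$ in lowest terms. The jump of $f_s$ at $\lambda$ lies between $e^{-c_1K}$ and $e^{-c_2K}$, where $c_1,c_2>0$ depend only on $C$ and $\phi_s$.
\end{theorem}

Part (a) makes no assumption of replica symmetry. For $C=3$ it includes the range $0<\phi_s<1/4$, which the cavity analysis identifies as glassy~\cite{YW10,HRW}.

\section{Cavity analysis of a tree island}\label{sec:cav}

\subsection{Recursion and local stability}

Let $A$ be a tree of consumers with root $o$. Put $g(A)=(L_A^{-1})_{oo}$ and $q(A)=(L_A^{-1}\mathbf 1)_o$, and let $m(A)=T(A)-T(A\setminus o)$ be the marginal cost of the root. Eliminating the subtrees $A_i$ at the children of $o$ gives
\begin{equation}\label{rec}
g(A)=\frac1{C-\sum_i g(A_i)},\qquad q(A)=g(A)\Big[1+\sum_i q(A_i)\Big],\qquad m(A)=\frac{q(A)^2}{g(A)}.
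\end{equation}
All three quantities are zero for the empty tree. They are sums over walks, so they increase under inclusion of rooted trees. For infinite trees we define them by monotone limits. If the root has at most $C-1$ children, induction gives $g<1/(C-1)$.

A ground state of a tree island has the following three properties.
\begin{itemize}
\item[(S1)] The cluster of a consumer $x$, rooted at $x$, has $m\le\lambda$.
\item[(S2)] If a deficient source $y$ is made a consumer, its new cluster, rooted at $y$, has $m\ge\lambda$.
\item[(S3)] Let a deficient source $y$ be adjacent to a consumer $x$. Let $A$ be the cluster of $x$, rooted at $x$. Let $B$ consist of the root $y$ and the other clusters adjacent to $y$. Then $m(A)\le m(B)$.
\end{itemize}
The first two follow by changing one node. The third holds because exchanging the states of $x$ and $y$ changes $T$ by $m(B)-m(A)$.

\subsection{Paths}

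Let $P_k$ be the path on $k$ nodes, rooted at an end. Put $T_k=T(P_k)$ and $d_k=m(P_k)=T_k-T_{k-1}$. With $C=2\cosh\theta$, the solution on $P_k$ is
\begin{equation}\label{path}
v_i=\frac1{C-2}\left[1-\frac{\cosh\frac{(k+1-2i)\theta}2}{\cosh\frac{(k+1)\theta}2}\right],\qquad
(L^{-1})_{ii}=\frac{\sinh i\theta\,\sinh(k+1-i)\theta}{\sinh\theta\,\sinh(k+1)\theta},\qquad
T_k=\frac{k-2v_1}{C-2}.
\end{equation}
These formulas hold for any real $C>2$. They show that $d_k$ increases to $d_\infty=1/(C-2)$, and that $e_k=d_\infty-d_k$ is proportional to $1/[\cosh\frac{k\theta}2\cosh\frac{(k+1)\theta}2]$. For $C\ge3$ and $k\ge1$ it follows that
\begin{equation}\label{half}
\frac{e_{k+1}}{e_k}=\frac{\cosh\frac{k\theta}2}{\cosh\frac{(k+2)\theta}2}\le\frac1{C-1}\le\frac12 .
\end{equation}
The infinite path has $g=r:=e^{-\theta}$ and $q=q_\infty:=r/(1-r)$.

Since $T_k$ is convex in $k$, the largest marginal cost of a node of $P_k$ is that of a central node,
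\[
\mu_k=T_k-T_{\lfloor(k-1)/2\rfloor}-T_{\lceil(k-1)/2\rceil}.
\]
The sequence $\mu_k$ increases strictly, with
\[
\mu_1=d_1=\frac1C,\quad \mu_2=d_2=\frac{C+1}{C(C-1)},\quad \mu_3=d_3+d_2-d_1,\quad
\mu_\infty=\frac{(1+2q_\infty)^2}{C-2r}=\frac{\sqrt{C^2-4}}{(C-2)^2}.
\]
The limit $\mu_\infty$ is irrational. For $\lambda\ge\mu_k$, adding a consumer to the island $P_k$ never lowers the gain, so the full path is a ground state. At $\lambda=\mu_k$ a central node can be removed at no cost. Thus every $\mu_k$ is a transition point.

Call a rooted tree \emph{$K$-thin} if no node at depth less than $K$ has more than one child.

\begin{lemma}\label{thin}
For each $K\ge1$ there is $\eta_K>0$ such that every rooted tree that is not $K$-thin has $m\ge d_\infty+\eta_K$. In particular, a nonempty rooted tree with $m\le d_k$ is one of $P_1,\dots,P_k$.
\end{lemma}
\begin{pf}
The number $r$ is the smaller root of $z^2-Cz+1$. At $z=2/(C+2)$ this polynomial equals $(8-C^2)/(C+2)^2<0$. Hence $r<2/(C+2)$, which gives $r<q_\infty<2/C$. Two leaves therefore contribute strictly more to both sums in Eq.~(\ref{rec}) than one infinite path does. By monotonicity of Eq.~(\ref{rec}), a path whose last node carries two leaves has $m>d_\infty$. A tree that is not $K$-thin contains one of $K$ such forks.
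\end{pf}

\subsection{A lattice gas on trees}

Write $\mathcal E(I)$ for the number of links with both ends in $I$.

\begin{lemma}\label{gas}
Let $\rho\ge1$ be rational with denominator $K$. There is a finite tree $H$ on which $\rho|I|-\mathcal E(I)$ has two maximizers whose sizes differ by $K$. If $\rho<2$, then $H$ has degrees at most $3$ and at most $5K$ nodes.
\end{lemma}
\begin{pf}
Take a path $x_1z_1x_2z_2\cdots x_Kz_K$ and attach a node $x_i'$ to each $x_i$. Call these $3K$ nodes inner nodes. With braces denoting fractional parts, label the links by
\[
y(x_iz_i)=1-\{(i-1)\rho\},\qquad y(z_ix_{i+1})=\{i\rho\},\qquad y(x_ix_i')=\{\rho\}.
\]
The labels at each inner node add up to $\{\rho\}$ or $1+\{\rho\}$. This holds at $z_K$ too, because $\{K\rho\}=0$. Attach leaves by links of label $1$ until the sum at every inner node is $\rho$. The bounds for $\rho<2$ follow, since then no $x_i$ receives a leaf and the other inner nodes receive at most one.

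If $F$ is the set of added leaves, then
\[
\rho|I|-\mathcal E(I)=(\rho-1)|I\cap F|+\sum_e\big(y_e|I\cap e|-\mathbf 1[e\subseteq I]\big)\le(\rho-1)|F|+\sum_e y_e ,
\]
because $0\le y_e\le1$. Equality holds when $I$ consists of $F$ and all the $x_i$. It also holds when $I$ consists of $F$ and all the $z_i$ and $x_i'$.
\end{pf}

\section{Construction of the transition points}\label{sec:con}

This section proves Theorem~\ref{th1}. For the first assertion, $T(S)$ is rational, so every transition point is rational. By Eq.~(\ref{W}), the marginal cost of a consumer is at least $d_1$, and at least $d_2$ if it has a consumer neighbor. Hence the ground state is empty for $\lambda<d_1$, and the ground states are the maximum independent sets of $\mathcal D$ for $d_1<\lambda<d_2$.

For the converse, fix a rational $\lambda>\mu_2$ different from every $\mu_k$. We distinguish three ranges, separated by $\lambda_*=2d_2-d_1\in(\mu_2,\mu_3)$ and by the irrational number $\mu_\infty$.

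\subsection{Singlets and doublets: $\lambda\le\lambda_*$}\label{sec:doub}

Write $\lambda=d_1+\rho(d_2-d_1)$, and suppose first that $1\le\rho<2$. A tree cluster can be built by adding leaves, each of which costs at least $d_2$. Therefore
\[
W(S)\le(d_2-d_1)\,[\rho|S|-\mathcal E(S)],
\]
with equality if all clusters are singlets or doublets. Every maximizer of the right side is of that kind, because $\rho<2$. So $\lambda$ is a transition point of the tree $H$ of Lemma~\ref{gas}.

For example, $C=3$ and $\lambda=8/9$ give a tree with $14$ nodes. On it, eight singlets tie with one singlet and five doublets, at gain $40/9$.

At $\lambda=\lambda_*$ take $P_5$, as in Ref.~\cite{YW09}. Clusters of three or more nodes are excluded by (S1). The best remaining choices are three singlets and two doublets, and they tie.

\subsection{Combs with hubs: $\lambda_*<\lambda<\mu_\infty$}

Choose $k\ge2$ with $\mu_{2k-2}<\lambda<\mu_{2k}$. The island consists of a tree, called the skeleton, and pendant paths called arms. The skeleton has three kinds of nodes:
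\begin{itemize}
\item an \emph{ordinary} node carries an arm $P_{k-1}$ and has at most two skeleton neighbors;
\item a \emph{long} node carries an arm $P_k$ and has at most two skeleton neighbors;
\item a \emph{hub} has no arm and has three skeleton neighbors.
\end{itemize}
We require that all skeleton neighbors of long nodes and hubs be ordinary, and that no node be adjacent to two hubs.

\begin{lemma}\label{comb}
In every ground state, the arms of ordinary nodes consist of consumers. Each connected set of skeleton consumers is either a single node, or a hub together with one ordinary neighbor.
\end{lemma}
\begin{pf}
Suppose an ordinary arm contains a source $y$. Together with the cluster on its outer side, $y$ forms a path $P_j$ with $j\le k-1$. By (S3) and Lemma~\ref{thin}, the cluster on its inner side is empty or is a path $P_i$ with $i\le j$. The marginal cost of $y$ is then at most $\mu_{2k-2}<\lambda$, contradicting (S2).

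Next let an ordinary node $x$ and an armed neighbor $x'$ both be consumers. If the arm of $x'$ contained a source, the first such source would have $m(A)\ge d_{k+1}$ on its inner side and $m(B)\le d_k$, contradicting (S3). So $x$ is a central node of a path of $2k$ consumers. This contradicts (S1), since $\mu_{2k}>\lambda$. Likewise, a consumer hub with two consumer neighbors is the center of a path of $2k+1$ consumers, which is impossible.
\end{pf}

Put
\[
\omega=\lambda-d_k,\qquad a=d_k-d_1,\qquad U=d_{k+1}-d_1.
\]
Let $W_0$ be the gain when all skeleton nodes are sources and all arms are full. Relative to $W_0$, an isolated skeleton consumer gains $\omega$ if it is ordinary and $\omega+a$ if it is a hub. A hub and an ordinary neighbor together gain the sum of these minus $U$. We write $\omega-\sigma$ for the gain of an isolated long consumer after its arm is optimized.

With $V=\min(U,\omega)$, we claim that
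\begin{equation}\label{room}
0<\sigma\le V,\qquad 2\sigma\le\omega+a\le3V-2\sigma .
\end{equation}

\emph{Case I: $\lambda>\mu_3$.} Here $\lambda>\mu_{k+1}$, so the long arm stays full. Thus $\sigma=e_k-e_{k+1}$ and $U=a+\sigma$. Convexity gives $\mu_{k+1}\ge T_{k+1}-T_{k-1}-T_1=d_k+U$, so $\omega>U$ and $V=U$. By Eq.~(\ref{half}), $\sigma<e_k\le e_1-e_k=a$. The same equation gives $e_i\le e_{i-1}-e_i$, and hence
\[
\omega<\mu_{2k}-d_k=\sum_{i=1}^k(e_i-e_{k+i})\le 2e_1-e_k-e_{k+1}=2a+\sigma .
\]
These inequalities imply Eq.~(\ref{room}).

\emph{Case II: $\lambda_*<\lambda<\mu_3$.} Here $k=2$. A long consumer and its arm are best arranged as two singlets. They replace one doublet, so the gain is $a$ and the number of consumers is unchanged. Thus $\sigma=\omega-a$. The range of $\lambda$ gives $a<\omega<U$, so $V=\omega$. Also $U<e_1\le2a$. Again Eq.~(\ref{room}) follows.

We now look for labels $y_e\ge0$ on the skeleton links such that the labels at each node add up to its gain, and $y_e\le U$ on links at hubs. Given such labels, Lemma~\ref{comb} bounds the ground state gain by $W_0+\sum_e y_e$. Each of the two sublattices of the skeleton attains this bound. It remains to make their numbers of consumers different.

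\emph{Connectors.} Along a chain of armed nodes, crossing an ordinary node (O) changes the label from $y$ to $\omega-y$. Crossing a long node (L) changes it to $\omega-\sigma-y$. The blocks OO, OL and LO therefore send $y$ to $y$, $y-\sigma$ and $y+\sigma$. The middle label of a block is nonnegative whenever its outer labels lie in $[0,\omega]$. Hence any two labels in $[0,\omega]$ that are congruent modulo $\sigma$ can be joined by a chain with an even number of nodes. We insert OO at both ends and between blocks, and call the result a connector. A dangling link whose label is a multiple of $\sigma$ in $[0,\omega]$ can be \emph{closed}: lead it through a connector to the label $0$, and delete the last link.

\emph{Hubs.} Any three residues modulo $\sigma$ whose sum is congruent to $\omega+a$ have representatives in $[0,V]$ with sum exactly $\omega+a$. Indeed, by Eq.~(\ref{room}) the smallest representatives have sum less than $3\sigma\le\omega+a+\sigma$, hence at most $\omega+a$. The largest have sum greater than $3V-3\sigma\ge\omega+a-\sigma$, hence at least $\omega+a$. One passes from the former to the latter in steps of $\sigma$.

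\emph{Assembly.} Let $\xi=\omega$ in Case I and $\xi=0$ in Case II. Since $\lambda$ is rational, there is an integer $K\ge1$ with $K(\xi-a)\in\sigma\mathbb Z$. For $i=1,\dots,K$ take a hub with labels
\[
y_1\equiv(i-1)(\xi-a),\qquad y_2\equiv\xi,\qquad y_3\equiv\omega-i(\xi-a)\pmod\sigma .
\]
Put an ordinary node on its third link. The other link of that node has label congruent to $i(\xi-a)$. Join it by a connector to the first link of hub $i+1$, or close it if $i=K$. Close the first link of hub $1$. In Case II, close the second link of every hub. In Case I, put an ordinary node on that link and close the link beyond it.

All hubs lie in one sublattice $X$. The ordinary nodes added singly lie in the other sublattice $Z$, and each connector is split evenly between the two.

In Case I we get $|Z|-|X|=K$. Each skeleton consumer raises the number of consumers by one, so the two ground states differ in size by $K$.

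In Case II we get $|X|=|Z|$. Let $K'$ be the number of long nodes in $X$ minus the number in $Z$. Equality of the two gains reads $Ka=K'\sigma$, so $K'\ne0$. Long nodes do not change the number of consumers, so the two ground states differ in size by $K'$. In both cases $\lambda$ is a transition point.

\subsection{Weakly coupled wires: $\lambda>\mu_\infty$}\label{sec:wire}

In this range each site of the lattice gas of Lemma~\ref{gas} will be a whole chain with periodically placed sources. Its two states will differ by a shift of the periodic pattern.

\subsubsection{A single wire}

A \emph{load} is a list of $C-2$ rooted trees, possibly empty, called branches. A \emph{wire} is a path, called the spine, with a copy of the load attached to each node. For now we require all nodes off the spine to be consumers. Lemma~\ref{frozen} will justify this for the loads we use.

Eliminating the load replaces the unit demand and the diagonal entry $C$ at each spine node by
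\[
b=1+\sum q(\text{branch}),\qquad c=C-\sum g(\text{branch})>2 .
\]
Up to a constant, the gain of the wire is the sum of $\lambda k-t_k$ over the maximal runs of spine consumers. Here $k$ is the length of a run, and $t_k$ is $b^2T_k$ with $C$ replaced by $c$. For $n\ge1$ and $0\le j\le n$, define
\[
\tau_n=t_{n+1}-2t_n+t_{n-1},\qquad
\Lambda_n=nt_n-(n+1)t_{n-1}=t_1+\sum_{k=1}^{n-1}(k+1)\tau_k,\qquad
\Lambda_{n,j}=\Lambda_n+j\tau_n .
\]
We call the $\Lambda_{n,j}$ the \emph{critical values} of the load.

The number $\tau_n/b^2$ is the sum of $c^{-|\gamma|}$ over the walks on $P_{n+1}$ that visit both ends. So each critical value is continuous and strictly increasing in $b$ and in $1/c$. In lexicographic order, the critical values increase from $t_1$ to
\begin{equation}\label{Linf}
\Lambda_\infty=\lim_{k\to\infty}(t_{2k+1}-2t_k)=\frac{b^2\sqrt{c+2}}{(c-2)^{3/2}} .
\end{equation}
This follows from Eq.~(\ref{path}), by which $t_k$ is affine in $k$ up to an exponentially small error.

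\begin{lemma}\label{two}
Suppose $\Lambda_{n,j}<\lambda<\Lambda_{n,j}+\tau_n$. Put $w=\lambda-\Lambda_{n,j}$ if $j<n$, and $w=\Lambda_{n+1}-\lambda$ if $j=n$. For every $M$ there is a wire with $M$ marked spine nodes, called ports, and two configurations $\mathsf G$ and $\mathsf X$ with the following properties.

(a) $\mathsf G$ has maximal gain, and in it the ports are ends of distinct runs of $n$ consumers.

(b) The gain of $\mathsf X$ is smaller by $w$, and in it all ports are sources. The numbers of consumers in $\mathsf G$ and $\mathsf X$ differ by one.

(c) In every configuration with larger gain than $\mathsf X$, each port lies in a run of at least $n$ consumers.
\end{lemma}
\begin{pf}
Let $p=n+1$ and $Q=M+3p$. Let $j'=j$ if $j<n$, and $j'=0$ if $j=n$. Number the spine nodes from $1$ to $Qp+j'-1$, with surplus nodes at positions $0$ and $Qp+j'$. Place the ports at $ip-1$ for $p<i\le p+M$.

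A configuration is a sequence of gaps $s\ge1$ between consecutive sources, with sum $Qp+j'$. Its gain is a constant minus $\sum\epsilon(s)$, where
\[
\epsilon(s)=\frac{\lambda n-t_n}{p}\,s-\lambda(s-1)+t_{s-1}.
\]
This function is convex and vanishes at $s=p$. The values $\epsilon_\pm=\epsilon(p\pm1)$ satisfy
\[
p\epsilon_-=\lambda-\Lambda_n>0,\qquad p\epsilon_+=\Lambda_{n+1}-\lambda>0,\qquad \epsilon_++\epsilon_-=\tau_n .
\]
Let $N_+=\sum\max(s-p,0)$ and $N_-=\sum\max(p-s,0)$. Then $N_+-N_-\equiv j'\pmod p$, and convexity gives $\sum\epsilon(s)\ge N_+\epsilon_++N_-\epsilon_-$.

Suppose $(N_+,N_-)\ne(j',0)$. The difference $N_+-N_-$ is equal to $j'$, or at least $j'+p$, or at most $j'-p$. These three cases give
\[
\sum\epsilon(s)-j'\epsilon_+\ge\min\{\tau_n,\ p\epsilon_+,\ p\epsilon_--j'\tau_n\}=w .
\]
Suppose instead that $(N_+,N_-)=(j',0)$. Then $\sum\epsilon(s)\ge j'\epsilon_+$, every gap is at least $p$, and every source has a residue in $\{0,\dots,j'\}$ modulo $p$. As $j'\le p-2$, each port lies in a run of at least $n$ consumers.

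Let $\mathsf G$ have $Q-j'$ gaps $p$ followed by $j'$ gaps $p+1$. If $j<n$, let $\mathsf X$ have one gap $p-1$, then $Q+1-p+j$ gaps $p$, and then $p-j-1$ gaps $p-1$. If $j=n$, let $\mathsf X$ have $p-1$ gaps $p+1$, then $Q-1-p$ gaps $p$, and then one gap $p+1$. The sum $\sum\epsilon(s)$ equals $j'\epsilon_+$ for $\mathsf G$ and $j'\epsilon_++w$ for $\mathsf X$. The numbers of gaps are $Q$ and $Q\pm1$, and the ports are in the stated positions.
\end{pf}

\subsubsection{Frozen loads}

The load must be heavy enough that $\lambda<\Lambda_\infty$, but light enough that no source is placed inside it. Let $R_{-1}$ be the empty tree, and let $R_0$ be the infinite path, which we call a \emph{tail}. For $h\ge0$, let $R_{h+1}$ be a root joined to $C-1$ copies of $R_h$. Let $\mathcal L_0$ be the load whose branches are all $R_{-1}$. Obtain $\mathcal L_{i+1}$ from $\mathcal L_i$ by raising by one the index of a branch of lowest index.

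\begin{lemma}\label{load}
For every rational $\lambda>\mu_\infty$ there is $i\ge1$ such that the load $\mathcal L_i$, with highest branch $R_h$, has the following properties.

(i) $t_1\le\lambda<\Lambda_\infty$.

(ii) Either $h=0$, or $\lambda>\frac{C}{C-2}\,m(R_h)$.

(iii) Either $\mathcal L_i$ has at least two tails, or $\lambda$ is not one of its critical values.
\end{lemma}

The proof is in Appendix~\ref{appA}. We make this load finite in two steps.

First, keep one tail in a branch $R_h$, and cut all other tails to a large finite length. If there are other tails, this lowers every critical value strictly, and each one returns to its old value as the length grows. By (i) and (iii), we can fix the length so that $\lambda$ lies strictly between two consecutive critical values.

Second, replace the branch with the kept tail by a \emph{bridge}. If $h=0$, the bridge is $P_\ell$. If $h\ge1$, take two copies of the branch and delete the kept tail from each. Then join the two nodes from which these tails hung through a path of $\ell$ new nodes. In both cases the bridge has two ends, which for $h\ge1$ are the two roots, and a symmetry that exchanges them. One end is attached to the spine, and the other has a free link.

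As $\ell\to\infty$, the values $(g,q)$ of the bridge converge to those of the branch it replaces. So for large $\ell$, Lemma~\ref{two} applies with fixed $n$ and $j$, and with $w$ bounded away from zero.

We \emph{couple} two wires by letting a port of one and a port of the other share a single bridge, one at each end. The next lemma is proved in Appendix~\ref{appB}.

\begin{lemma}\label{frozen}
There is $\ell_0$ such that the following holds for $\ell\ge\ell_0$. In any tree island made of coupled wires with this load, every node off the spines is a consumer in every ground state.
\end{lemma}

\subsubsection{Reduction to the lattice gas}

By Lemma~\ref{frozen}, we may eliminate all nodes off the spines. Every spine node then has demand $b$ and diagonal entry $c$. Two coupled ports are joined by an effective link of weight $\kappa>0$, the end-to-end entry of $L^{-1}$ on the bridge. This entry is a product of cavity values $g$ along the bridge, so $\kappa\le(C-1)^{-\ell}$.

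Expand $T$ in walks on the spines, as in Eq.~(\ref{W}). All terms are nonnegative. The walks that use no effective link give the costs of the separate wires. Now consider the walks that use one given effective link and no other. If both its ports are consumers, inverting a $2\times2$ matrix shows that these walks contribute
\begin{equation}\label{J}
\frac{2\kappa vv'+\kappa^2(v^2G'+v'^2G)}{1-\kappa^2GG'} .
\end{equation}
Here $v$ and $G$ are the potential and the diagonal Green function of one port within its own run, and $v'$ and $G'$ are those of the other port.

Let $J>0$ be the value of Eq.~(\ref{J}) when both ports are ends of runs of $n$ consumers. By Eq.~(\ref{path}), $v$ and $G$ are smallest at the ends of a run, and their end values increase with its length. So Eq.~(\ref{J}) is at least $J$ whenever both runs have at least $n$ consumers. Also $J\to0$ as $\ell\to\infty$.

Fix $\ell\ge\ell_0$ so large that $\rho=w/J\ge1$. The load is finite and $\lambda$ is rational, so $\rho$ is rational. Take the tree $H$ of Lemma~\ref{gas}, and let $M$ be its maximum degree. Replace each node of $H$ by a copy of the wire of Lemma~\ref{two}. For each link of $H$, couple the two wires, using each port at most once. The result is a finite tree with degrees at most $C$.

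Given a configuration of the spines, let $I$ be the set of wires whose separate gain exceeds that of $\mathsf X$. Lemma~\ref{two}(a,c) gives
\begin{equation}\label{red}
W\le W_1+w|I|-J\,\mathcal E(I),
\end{equation}
where $W_1$ is the gain with all wires in state $\mathsf X$.

Conversely, for any $I$, put the wires of $I$ in state $\mathsf G$ and the others in state $\mathsf X$. No run then contains two ports, so no walk uses two different effective links. Hence Eq.~(\ref{red}) holds with equality.

The two maximizers of Lemma~\ref{gas} therefore give two ground states. By Lemma~\ref{two}(b), they have different numbers of consumers. This completes the proof of Theorem~\ref{th1}.

\section{Random networks}\label{sec:rand}

We now prove Theorem~\ref{th2}. A random $C$-regular network is connected with probability tending to one, and its expected number of cycles of any fixed length is bounded~\cite{Wor}. For a finite tree $D$, let $\pi_D$ be the probability that the origin of the infinite $C$-regular tree lies in an island isomorphic to $D$. If the degrees of $D$ are at most $C$, then
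\begin{equation}\label{pi}
\pi_D\ge(1-\phi_s)^{|D|}\,\phi_s^{(C-2)|D|+2}>0 .
\end{equation}
Whether a node lies in such an island depends only on a neighborhood of bounded radius. By Chebyshev's inequality, the number of these islands divided by $N$ converges in probability to $\nu_D=\pi_D/|D|$.

(a) In every island, the number of consumers in a ground state is a subgradient of $\max_S W(S)$. It therefore cannot decrease from $\lambda'$ to $\lambda''$. In each copy of the tree $D$ given by Theorem~\ref{th1}, it increases by at least one. We may take $\eta=\nu_D/2$.

(b) The condition on $\phi_s$ says that $(C-1)(1-\phi_s)\le1$. The island of the origin is then almost surely finite, so $\sum_D\nu_D|D|=1-\phi_s$. Let $\Omega_D(\lambda)$ be the number of ground states of $D$, and let $n_D(\lambda)$ be their mean number of consumers. Both $n_D$ and $\ln\Omega_D$ are at most $|D|$, and both are additive over islands. The limits therefore exist, and
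\[
f_s(\lambda)=1-\sum_D\nu_D\,n_D(\lambda),\qquad s(\lambda)=\sum_D\nu_D\ln\Omega_D(\lambda),
\]
where the series converge uniformly in $\lambda$.

Just above $\lambda$, the ground states of $D$ are the largest of its ground states at $\lambda$. Just below, they are the smallest. So $n_D$ and $\Omega_D$ are locally constant except at the finitely many transition points of $D$. At such a point $n_D$ jumps upward, and $\Omega_D$ strictly exceeds both of its one-sided limits. Contributions of different trees have the same sign and cannot cancel. The claims now follow from Theorem~\ref{th1}.

(c) The lower bound follows from Eq.~(\ref{pi}) and the tree of Sec.~\ref{sec:doub}, which has at most $5K$ nodes. For the upper bound, all ground states at this $\lambda$ consist of singlets and doublets. A tie therefore requires $\rho\,\Delta|S|=\Delta\mathcal E(S)$, so $K$ divides $\Delta|S|$. Only islands with at least $K$ nodes can contribute, and the jump is at most $\sum_{|D|\ge K}\pi_D$. This is the tail of the total size of a subcritical branching process with bounded offspring, which decays exponentially in $K$.

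\section{Conclusion}\label{sec:end}

We have found all the transition points of finite islands in the source location problem, at every degree $C\ge3$. On random regular networks with $0<\phi_s<1$, the all-source phase and the singlet regime are the only plateaus of the fraction of sources. When the deficient nodes do not percolate, the staircase has a step at every rational $u^2$ beyond the singlet regime and is continuous at every irrational one. In the range of Theorem~\ref{th2}(c) the steps shrink exponentially with the denominator, so a simulation would resolve only a few of them.

Two questions remain open. When the deficient nodes percolate, the giant island might add a continuous part to the staircase, or a collective jump at an irrational cost. Our argument excludes neither. It also does not apply at $\phi_s=0$, where there are no small islands, and it would be interesting to know whether any plateau beyond the singlet regime exists there.

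\appendix

\section{Choice of the load}\label{appA}

We prove Lemma~\ref{load}.

\emph{Step 1: uniform loads.} For $h\ge0$, let $\Lambda^{(h)}$ be the value of $\Lambda_\infty$ for the load whose branches are all $R_h$. We show that
\begin{equation}\label{over}
\Lambda^{(h)}>\frac{C}{C-2}\,m(R_{h+1}),\qquad \lim_{h\to\infty}\Lambda^{(h)}=\infty .
\end{equation}
Put $z=C-1$, $\alpha_h=1-zg(R_h)$ and $Y_h=1+zq(R_h)$. Equation~(\ref{rec}) gives
\[
\alpha_{h+1}=\frac{\alpha_h}{z+\alpha_h},\qquad Y_{h+1}=1+\frac{zY_h}{z+\alpha_h},\qquad m(R_{h+1})=\frac{Y_h^2}{z+\alpha_h}.
\]
Initially $\alpha_0=r(1-r)>0$ and $\alpha_0Y_0=r+(z-1)r^2<2r<1$. Since $\alpha_{h+1}\le\alpha_h/2$ and $Y_{h+1}\le2Y_h$, we have $\alpha_hY_h<1$ for all $h$. It follows that $Y_{h+1}\ge Y_h+1-\alpha_hY_h/z\ge Y_h+1/2$, so $Y_h\to\infty$.

For the uniform load,
\[
b=\frac{z-1}{z}\Big(Y_h+\frac1{z-1}\Big),\qquad c-2=\frac{(z-1)^2}{z}\Big(1+\frac{\alpha_h}{z-1}\Big),\qquad c+2\ge\frac{(z+1)^2}{z}.
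\]
Inserting these into Eq.~(\ref{Linf}) and using $1/Y_h>\alpha_h$, we obtain
\[
\Lambda^{(h)}\ge\frac{z+1}{z-1}\,\frac{Y_h^2}{z}\Big(1+\frac1{(z-1)Y_h}\Big)^{2}\Big(1+\frac{\alpha_h}{z-1}\Big)^{-3/2}>\frac{C}{C-2}\,\frac{Y_h^2}{z}.
\]
This proves Eq.~(\ref{over}).

\emph{Step 2: the first sufficiently heavy load.} The numbers $\Lambda_\infty(\mathcal L_i)$ increase from $\mu_\infty$ to infinity. Take the smallest $i\ge1$ with $\lambda<\Lambda_\infty(\mathcal L_i)$. If $h\ge1$, the uniform load of index $h-1$ precedes $\mathcal L_i$. Then $\lambda\ge\Lambda^{(h-1)}$, and Eq.~(\ref{over}) gives (ii).

Every branch of $\mathcal L_{i-1}$ contains $R_{h-1}$. By induction, a half-infinite wire with this load, rooted at its end, contains $R_0,R_1,\dots,R_h$. The doubly infinite wire, rooted at a spine node, therefore contains a root carrying $\mathcal L_i$. The marginal costs of these two rooted trees are $\Lambda_\infty(\mathcal L_{i-1})$ and $t_1(\mathcal L_i)$. Hence $t_1(\mathcal L_i)\le\Lambda_\infty(\mathcal L_{i-1})\le\lambda$, which gives (i). If $i\ge2$, there are at least two tails and (iii) holds.

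\emph{Step 3: the case $i=1$.} If $C\ge4$, use $\mathcal L_2$ instead. It has two tails, $h=0$ and $t_1=\mu_\infty<\lambda$.

If $C=3$ and $\lambda>3\sqrt5$, again use $\mathcal L_2$, whose only branch is $R_1$. It has two tails and $m(R_1)=\sqrt5$. Also $q(R_1)=1$, so $t_1=4/c<2$. All three conditions hold.

There remains $C=3$ with $\sqrt5<\lambda<3\sqrt5$. Here we keep $\mathcal L_1$. With $\varphi=(1+\sqrt5)/2$, we have $b=\varphi$ and $c=\varphi^2$. The values of $t_k/b^2$ for $k=1,\dots,4$ are
\[
\frac1c,\qquad\frac2{c-1},\qquad\frac{3c+4}{c^2-2},\qquad\frac{4c+2}{c^2-c-1}.
\]
Thus $t_1=1$, $t_2=2\varphi$, $t_3=1+10\varphi/3$ and $t_4=2+5\varphi$, and
\[
\Lambda_1=1,\qquad\Lambda_2=4\varphi-3,\qquad\Lambda_3=2\varphi+3,\qquad\Lambda_4=\tfrac{10}3\varphi+3>3\sqrt5 .
\]
Each critical value in $(1,\Lambda_4]$ is a rational convex combination of two consecutive numbers in this list. Its coefficient of $\varphi$ is positive, so it is irrational and differs from $\lambda$. This gives (iii).

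\section{Freezing of the nodes off the spines}\label{appB}

We prove Lemma~\ref{frozen}. All error terms below are uniform over islands and ground states.

By (S1) and monotonicity, any cavity subtree of a ground state cluster has $q^2\le m\le\lambda$. The one-child recursion
\[
(g,q)\mapsto\Big(\frac1{C-g},\frac{1+q}{C-g}\Big)
\]
is monotone, and its iterates starting from $(1/(C-1),\sqrt\lambda)$ converge to $(r,q_\infty)$. Finite paths have $g<r$ and $q<q_\infty$. Hence every $K$-thin cavity subtree of a ground state cluster satisfies
\begin{equation}\label{Kthin}
g\le r+o(1),\qquad q\le q_\infty+o(1)\qquad(K\to\infty).
\end{equation}

\emph{Path nodes.} Suppose a source $y$ lies on a cut tail, or on the path of $\ell$ nodes in a bridge. Let $A$ and $A'$ be the clusters on its two sides, possibly empty. One of them, say $A'$, is $\lfloor(\ell-1)/2\rfloor$-thin. By (S3) and Eq.~(\ref{Kthin}),
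\[
m(A)\le\frac{[1+q(A')]^2}{C-g(A')}\le d_\infty+o(1)\qquad(\ell\to\infty).
\]
By Lemma~\ref{thin}, $A$ is $K$-thin for any prescribed $K$ once $\ell$ is large. So Eq.~(\ref{Kthin}) applies on both sides. The marginal cost of $y$ is then at most $(1+2q_\infty)^2/(C-2r)+o(1)=\mu_\infty+o(1)$. For large $\ell$ this is less than $\lambda$, contradicting (S2).

\emph{Branching nodes.} These exist only if $h\ge1$. Suppose a source $y$ is a branching node of a branch, or of one half of a bridge. Orient that branch or half away from its own root. Let $B$ consist of $y$ and the clusters of its children. Then $B$ is contained in a copy of some $R_i$, $i\le h$, whose tails have been replaced by $(\ell-1)$-thin subtrees of clusters. Equations~(\ref{rec}) and~(\ref{Kthin}) give $m(B)\le m(R_h)+o(1)$.

Let $A$ be the cluster, possibly empty, of the remaining neighbor of $y$. Put $\beta=\sqrt{g(A)g(B)}<1/(C-1)$. By Eq.~(\ref{rec}) and (S3), the marginal cost of $y$ is
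\[
\frac{\big[\sqrt{m(B)}+\beta\sqrt{m(A)}\big]^2}{1-\beta^2}\le\frac{1+\beta}{1-\beta}\,m(B)\le\frac{C}{C-2}\,m(R_h)+o(1).
\]
By Lemma~\ref{load}(ii), this is less than $\lambda$ for large $\ell$. This again contradicts (S2), and the lemma is proved.

\begin{thebibliography}{99}
\bibitem{YW09} C. H. Yeung and K. Y. M. Wong, Phys. Rev. E \textbf{80}, 021102 (2009), arXiv:0901.0397.
\bibitem{YW10} C. H. Yeung and K. Y. M. Wong, J. Stat. Mech. P04017 (2010), arXiv:1001.4060.
\bibitem{HRW} H. Huang, J. Raymond, and K. Y. M. Wong, \emph{The network source location problem: ground state energy, entropy and effects of freezing}, arXiv:1209.4134.
\bibitem{BM} P. Bifulco and D. Mugnolo, \emph{On the $p$-torsional rigidity of combinatorial graphs}, arXiv:2312.14131.
\bibitem{DVP} B. Derrida, J. Vannimenus, and Y. Pomeau, J. Phys. C \textbf{11}, 4749 (1978).
\bibitem{Bru} R. Bruinsma, Phys. Rev. B \textbf{30}, 289 (1984).
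\bibitem{Hart} A. K. Hartmann, \emph{Ground state structure of diluted antiferromagnets and random field systems}, arXiv:cond-mat/9704041.
\bibitem{PS} M. Picco and N. Sourlas, \emph{Diluted antiferromagnetic 3D Ising model in a field}, arXiv:1409.1795.
\bibitem{CCFST} J. T. Chayes, L. Chayes, J. R. Franz, J. P. Sethna, and S. A. Trugman, J. Phys. A \textbf{19}, L1173 (1986).
\bibitem{Salez} J. Salez, J. Combin. Theory Ser. B \textbf{111}, 249 (2015).
\bibitem{Hub} J. Hubbard, Phys. Rev. B \textbf{17}, 494 (1978).
\bibitem{BB} P. Bak and R. Bruinsma, Phys. Rev. Lett. \textbf{49}, 249 (1982).
\bibitem{DD} \emph{Discounted domination and the limit points of its thresholds}, arXiv:2612.43533.
\bibitem{Wor} N. C. Wormald, \emph{Models of random regular graphs}, in \emph{Surveys in Combinatorics} (Cambridge University Press, Cambridge, 1999), p.~239.
\end{thebibliography}

\end{document}
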